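# The Price of Distributivity in Dynamic Integrating Decision Support Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integrating decision support system combines the judgments of expert panels by passing messages along a graph. The resulting decision rules consult only the ancestors and descendants of each panel. We determine how much expected utility this can cost in finite models whose utility is a sum of nonnegative terms, one for each root-to-leaf path. On every graph with $L$ leaves, and with at least three periods, the worst ratio between the optimum and the best such policy is exactly $L$. The optimality claimed for the algorithm of Leonelli and Smith therefore fails, and no algorithm producing rules of this form can restore it. We then limit the decisions shared between paths to $M$ possible plans. If the shared panels have no uncertain variables, the worst ratio is asymptotic to $\min\{L,\log M/\log\log M\}$ as $M\to\infty$. Otherwise it can approach $M$. When only the root is shared, we find the exact worst ratio for two leaves and for a single shared decision. If that single decision immediately follows the root's first observation, which has $K$ possible values, the worst ratio is $\min\{L,M,\sqrt K\}$ up to factors polynomial in $\log M$.

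Keywords: Bayesian decision theory; decision support systems; graphical models; message passing; value of information

## 1. Introduction

A center managing an emergency takes some decisions that affect every part of the problem and others that affect only one. After a nuclear accident, for example, an intervention at the plant matters both to public health and to agriculture, while the preparations made in each of these domains are largely its own concern. The intervention should take account of the preparations already made. Good preparations must in turn anticipate the intervention, and so depend on what has been observed in other domains.

Leonelli and Smith (2015), henceforth LS, developed a framework for problems of this kind, the *integrating decision support system* (IDSS). Its inferential foundations were studied by Smith et al. (2015). Panels of experts sit at the vertices of a directed graph and exchange expected utility messages, so that each decision is chosen as a function of the ancestors and descendants of its vertex. Theorem 2 of LS states that their Algorithm 3.1 finds the optimal expected utility in this way. (Statement numbers, and our comments on them, refer to the preprint version.) We show that it need not. Our main purpose is to find how close *any* decision rules of this form can come to the optimum. We call the ratio of the two expected utilities the **price of distributivity**.

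It is well known that value functions need not inherit the factorization of a dynamic model (Koller and Parr 1999), and Chen and Peng (2025) characterize when the value of a given policy splits additively. Qu and Li (2019) approximate the best local policy on a tree, taking that policy as their benchmark. Anand and Qu (2024) study a global decision maker with many homogeneous local agents who take no decisions themselves. Bhustali et al. (2026) measure losses from decentralization empirically.

The closest worst-case result we know is that of Berker et al. (2026). For a fixed decision tree they express the largest multiplicative gain from additional information, over all nonnegative payoffs, as a maximum of fractional chromatic numbers. This bounds our price from above, but it makes no use of the utility structure of an IDSS. With arbitrary payoffs, two leaves and no shared decision already give an unbounded gain, since one leaf can be paid for naming the other's observation. The bounds below use the utility structure, and they hold however large the panels' private models are.

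Section 2 defines the model. In Section 3 we give a small counterexample and then state the four main results. Together they show that the price depends strongly on whether the panels responsible for shared decisions face uncertainty of their own. With one yes/no decision per period at the center of a star, the worst price over $T$ periods is $2^{T-2}$ if the center has uncertain variables, and about $T/\log_2T$ if it has none. Section 4 describes the problems that attain most of our bounds. The proofs of the theorems are in the appendices.

## 2. The integrating system and its policies

### 2.1. The model

In a connected decomposable directed acyclic graph, as used by LS, the ancestors of each vertex are totally ordered. We therefore work with a rooted tree with root $1$. Let $A(i)$ be the path from the root to $i$, including $i$, and let $L$ be the number of leaves. A *star* is a tree consisting of a root and $L\ge2$ leaves. Logarithms are natural unless a base is shown, and $[m]=\{1,\dots,m\}$.

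**Structural Assumption 1 (Dynamics).** *In each period $t=1,\dots,T$, at each vertex $i$, a variable $Y_t(i)$ is observed and a decision $d_t(i)$ is then taken. Both range over fixed finite sets. The distribution of $Y_t(i)$ depends only on the variables and decisions of $A(i)$ in earlier periods and on those of the strict ancestors of $i$ in period $t$.*

Thus $Y_t(i)$ is a function of these quantities and of a *noise* variable, with all noise variables independent. An initial decision, which LS also allow, can be fixed at its optimal value in all our upper bounds.

**Structural Assumption 2 (Preferences).** *The utility is $U=\sum_\ell U_\ell$, where the sum is over the leaves and $U_\ell\ge0$ is a function of the variables and decisions of $A(\ell)$ over all periods.*

This covers every nonnegative utility that is compatible with the graph in the sense of LS. Such a utility is a sum of functions $g_i$ of the history of $A(i)$. Working upwards from the leaves, subtract from each nonroot $g_i$ its minimum over the history of $i$, and add that minimum to the function of its father. All nonroot terms are then nonnegative. They can be made to vanish simultaneously for any history of the root, so the root term is nonnegative too. Finally, assign each term to a leaf at or below its vertex.

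A vertex is *shared* if it lies on $A(\ell)$ for at least two leaves $\ell$, and *private* otherwise. A *plan* assigns a value to every decision at every shared vertex. We let $M$ be the number of plans, and $M_3\le M$ the number of assignments to the shared decisions of periods $t\ge3$, with $M_3=1$ if there are none.

### 2.2. Distributed policies

A *policy* chooses $d_t(i)$ as a function of everything that happened in earlier periods and of what has happened so far on $A(i)$ in period $t$. This is the information available under Structural Assumption 2 of LS.

**Definition 1.** *A policy is **distributed** if the rule for each $d_t(i)$ uses only the part of this information that concerns $i$, its ancestors and its descendants.*

The function maximized at vertex $i$ in equation (9) of LS has only such arguments. Any policy obtained from their algorithm is therefore distributed. We put no restriction on how a distributed policy is computed, so the panels may exchange their entire models beforehand. We also allow policies to use lots drawn in advance and known to all. This does not increase the best expected utility, because the lots can be fixed at their best values.

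**Definition 2.** *Let $\bar u^*>0$ be the largest expected utility of a policy and $\bar u^D$ the largest expected utility of a distributed policy. The **price of distributivity** is $\rho=\bar u^*/\bar u^D$.*

The observations and decisions on $A(\ell)$ occur in a fixed order, and they form a decision problem of their own with utility $U_\ell$. We call its value function $V_\ell$ the *solo value* and its optimal rules the *solo rules*. These rules are distributed, because $A(\ell)$ is a path. The solo value keeps its conditional mean at observations, cannot increase at decisions, and ends at $U_\ell$. Hence it is a supermartingale under every policy.

## 3. Bounds on the price of distributivity

### 3.1. An illustrative example

Take a root $1$ with leaves $2$ and $3$, and $T=3$. In period 1, leaf 2 observes a fair bit $X$, which it carries forward. In period 2, leaf 3 chooses a bit $a$. In period 3, the root chooses a bit $d$. Everything else is constant, and

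$$U=\mathbb 1\{d=X\}+\mathbb 1\{d=a\}.$$

All the structural assumptions of LS hold. The policy $a=d=X$ gives $\bar u^*=2$. After maximization over $d$ the remaining value is $1+\mathbb 1\{a=X\}$. Under a distributed policy $a$ is independent of $X$, so $\bar u^D=3/2$.

The function $1+\mathbb 1\{a=X\}$ is not the sum of a function of $X$ and a function of $a$. So the splitting across leaves in equation (8) of LS, which their Algorithm 3.1 performs between periods, does not survive maximization over a shared decision.

### 3.2. General graphs

There are two simple ways to avoid this maximization. The center can serve one randomly chosen leaf, or it can choose a plan at random. Each requires only the solo rules, and they lose factors of at most $L$ and $M$ respectively. Our first result shows how little can be gained over them.

**Theorem 1.** *Under Structural Assumptions 1–2, $\rho\le\min\{L,M_3\}$. Moreover, for $T\ge3$:*

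*(a) on every tree, the supremum of $\rho$ over all models is $L$;*

*(b) over stars of all sizes whose root has $m_t$ options in period $t$, the supremum is $M_3=m_3\cdots m_T$;*

*(c) on the star with $L$ leaves and two options at the root in each period, the supremum is at least $\frac15\min\{L,M_3\}$.*

The proof is in Appendix A. It follows that distributed policies are optimal for all models on a given graph and horizon if and only if $L=1$ or $T\le2$.

### 3.3. Exact prices when only the root is shared

Now suppose that the root is the only shared vertex, as in the running example of LS. For a probability vector $\mu$ on $[m]$, let $(N_1,\dots,N_m)$ be multinomial with $L$ trials and probabilities $\mu$. Define

$$\kappa(L,m)=\sup_{\mu,w}\frac{L\sum_jw_j\mu_j}{\mathbb E\max_jw_jN_j},\tag{1}$$

where $w\ge0$ and $\sum_jw_j\mu_j>0$. Let $B(L,m)$ be the expected number of balls in the fullest bin when $L$ balls are thrown independently and uniformly into $m$ bins.

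**Theorem 2.** *Under Structural Assumptions 1–2, fix a tree whose only shared vertex is the root.*

*(a) Over models in which the root has a single nontrivial decision, with $m$ options, the supremum of $\rho$ is $\kappa(L,m)$. Furthermore,*

$$\frac L{B(L,m)}\le\kappa(L,m)\le\frac{2L}{B(L,m)}.$$

*(b) If $L=2$, the supremum of $\rho$ over models with $M$ plans, and any number of root decisions, is $2M/(M+1)$.*

The proof is in Appendix B. Part (b) shows that the example of Section 3.1 is the worst one with two leaves and $M=2$.

In the policy behind the upper bounds, each branch rehearses the optimal policy using its own observations and simulated observations for the other branches. The root then arbitrates between the rehearsals. Theorem 2 says that no distributed method has a better worst-case guarantee. Simulation of other agents' information is a standard device in Bayesian games (Roughgarden 2012). The arbitration is a form of contention resolution, and the duality we use for it follows Chekuri et al. (2014).

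### 3.4. The role of shared uncertainty

The problems attaining Theorem 1(b) reveal information at the root after the branches have committed themselves. Without such information the price is exponentially smaller.

**Theorem 3.** *Under Structural Assumptions 1–2, suppose that the variables at all shared vertices are constant and that $M\ge2$. Then for every tree, every horizon and every $\lambda>0$,*

$$\rho\le\frac1\lambda\left(\sqrt{\log M}+\sqrt{e^\lambda-1}\right)^2.\tag{2}$$

*The supremum of $\rho$ over such models with at most $L$ leaves and at most $M$ plans is*

$$(1+o(1))\min\left\{L,\frac{\log M}{\log\log M}\right\}\tag{3}$$

*as $M\to\infty$, uniformly in $L\ge2$. The lower bound holds for stars in which every decision has at most two options.*

The proof is in Appendix C. The order $\log M/\log\log M$ is familiar from balls and bins (Gonnet 1981). The difficulty here is that the $U_\ell$ may be very large with small probability, and that the shared decisions adapt over time. We replace each $U_\ell$ by a bounded reward whose mean is at least as large under every policy. This step draws on threshold rules for prophet inequalities (Samuel-Cahn 1984) and on the capped values of Kleinberg et al. (2016).

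Theorems 1 and 3 give the following contrast.

**Corollary 1.** *Consider stars of all sizes, with $T\ge3$ and at most two options at the root in each period. The supremum of $\rho$ is $2^{T-2}$. If the root's variables are constant, it is $(1+o(1))T/\log_2T$ as $T\to\infty$.*

For a single shared decision we can also say how much uncertainty is needed to move between the two regimes.

**Theorem 4.** *Under Structural Assumptions 1–2, fix a tree whose only shared vertex is the root. Suppose that the root has a single nontrivial decision, with $m\ge2$ options, in period $t_0$. Suppose also that its variables before $t_0$ are constant and that $Y_{t_0}(1)$ takes at most $K$ values. Then*

$$\rho\le\min\left\{L,\;m,\;4+2\log m+4\sqrt{K\log m}\right\}.$$

*Some model of this kind has $\rho\ge n/(4\log n+3)$, where $n=\lfloor\min\{L,m,\sqrt K\}\rfloor$.*

The proof is in Appendix D. Its lower bound uses the random coding argument for list decoding (Elias 1991).

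## 4. The worst case illustrated: matching problems

Suppose that each branch must adopt a contingency protocol suited to its own observations. The course of the accident then determines which central intervention each protocol requires. Branches that adopt the same protocol never come into conflict, but finding one that suits them all requires their pooled observations.

Formally, take any tree, label its leaves by $[L]$, and let $q$ be a positive integer. A **matching problem** runs as follows.

- In period 1, each leaf $\ell$ observes an independent uniform $X_\ell\in[q]$.
- In period 2, it chooses a *word* $a_\ell\in[q]^L$. The word is *valid* if $a_\ell(\ell)=X_\ell$.
- In each period $t\ge3$, the root observes a random function $H_t:[q]^L\to[m_t]$, independent of the past, and then chooses $d_t(1)\in[m_t]$.
- Leaf $\ell$ earns $1$ if its word is valid and $H_t(a_\ell)=d_t(1)$ for all $t\ge3$. Otherwise it earns $0$.

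The root may have $m_1$ and $m_2$ options in the first two periods, which do not affect the utility. All other decisions are trivial. The observations are copied down the tree and forward in time, so that $Y_T(\ell)$ records $X_\ell$ and all the $H_t$. The first two periods are a variant of the game "guess your neighbor's input" (Almeida et al. 2010). We say that a *clash* occurs if two leaves choose the same word and it is valid for both.

**Proposition 1.** *A matching problem has $\bar u^*=L$. Under any distributed policy, the event of a clash contributes at most $\varepsilon_q=m_2L^3/(2q)$ to the expected utility.*

*Proof.* An unrestricted policy lets every leaf choose $a=(X_1,\dots,X_L)$ and lets the root choose $H_t(a)$. Under a deterministic distributed policy, $a_i$ is a function of $X_i$ and $d_2(1)$. Given $X_i$, it therefore lies in a fixed set of at most $m_2$ words. A clash between $i$ and $j$ implies $a_i(j)=X_j$, which has probability at most $m_2/q$. There are fewer than $L^2/2$ pairs, and $U\le L$. ∎

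Three features of these problems deserve mention.

- The utility is additive and no decision affects any variable. The problems thus lie in the simplest part of the class considered by LS.
- The decision $d_2(1)$ can serve as a broadcast about all the $X_\ell$. No fixed number of broadcast bits changes the limit as $q\to\infty$.
- Outside a clash the valid words are distinct. If the values of $H_t$ are independent, the leaves then make independent demands on the root. This is the source of the multinomial distribution in (1).

## 5. Discussion

For finite dynamic models on branching graphs, the conditions of LS do not ensure that optimal decisions can be devolved to the panels. In general a distributed system can guarantee only the fraction $1/L$ of the optimum that is obtained by attending to a single leaf. Limiting the shared decisions improves this guarantee, and it does so far more when the shared panels have no uncertainty of their own.

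These are worst-case statements. They need a utility scale with a zero, and the matching problems use large sets of private options. A particular application may lose much less.

Two questions remain open. We do not know the exact price for each tree and each assignment of decision sizes when several vertices are shared. Nor do we know whether the square-root bound of Theorem 4 persists when the root's observations and decisions alternate.

## Appendix A. Proof of Theorem 1

**The upper bound.** In period 1 every rule is distributed, so assume $T\ge2$. Let $V^{(2)}_\ell$ be the solo value at the end of period 2. Every policy satisfies $\mathbb EU\le\mathbb E\sum_\ell V^{(2)}_\ell$.

The right side is maximized by a distributed policy. Indeed, given the history of period 1, period 2 is solved by one pass from the leaves to the root. At vertex $i$ we add the messages of its sons (at a leaf we use $V_i^{(2)}$), maximize over $d_2(i)$, and average over $Y_2(i)$. This is optimal because disjoint subtrees neither observe nor affect each other within a period. The function maximized at $i$ involves only $i$, its ancestors and its descendants.

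Follow this policy for two periods, and then continue in one of two ways. The first is to draw a leaf uniformly and follow its solo rules. Since every $U_\ell\ge0$, this earns at least $\bar u^*/L$.

The second is to draw the remaining shared decisions uniformly and use the solo rules at private vertices. For any given noise, the solo rules of $\ell$ produce one sequence of shared decisions on $A(\ell)$. The draw matches it with probability at least $1/M_3$, and the history of $A(\ell)$ is then the same as under the solo rules. This earns at least $\bar u^*/M_3$.

**The lower bounds.** Let $N_j$ be the bin counts for $k$ uniform balls in $m$ bins. Then

$$B(k,m)\le1+\frac{k^2}{2m},\qquad B(k,m)\le\frac km+\sqrt k,\qquad B(k,2)\le\frac{k+\sqrt k}2.\tag{A.1}$$

The first bound follows from $\max_jN_j\le1+\sum_j\binom{N_j}2$. The second follows from $\sum_j\operatorname{Var}N_j\le k$. The third follows from $\max(N_1,N_2)=k/2+|N_1-k/2|$.

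Take a matching problem in which the values of each $H_t$ are independent and uniform, and fix a distributed policy. If there is no clash, let $k_t$ count the leaves with valid words that have matched all root decisions in periods $3,\dots,t$. If there is a clash, put $k_t=0$. The words counted are distinct, so

$$k_2\le L,\qquad\mathbb E(k_t\mid k_{t-1})\le B(k_{t-1},m_t),\qquad\mathbb EU\le\mathbb Ek_T+\varepsilon_q.$$

In each case below we first let $q\to\infty$.

For (a), $\mathbb Ek_T\le1+L^2/(2m_3)$, and we let $m_3\to\infty$. For (b), iteration gives $\mathbb Ek_T\le L/M_3+T\sqrt L$, and we let $L\to\infty$.

For (c), put $y_t=\sqrt{\mathbb Ek_t}$. By (A.1) and Jensen's inequality, $y_t^2\le(y_{t-1}^2+y_{t-1})/2$. Hence $y_t\le(y_{t-1}+\frac12)/\sqrt2$, and $y_T\le\sqrt{L/M_3}+1.21$. Therefore $\mathbb Ek_T\le5\max\{L/M_3,1\}$. ∎

## Appendix B. Proof of Theorem 2

**Rehearsals.** Fix a deterministic optimal policy $\pi^*$. Let $\xi$ be the noise of the root and $\eta$ the noise of all other vertices. For each leaf $\ell$, form $\eta^\ell$ by keeping the noise of the private vertices of $A(\ell)$ and replacing the rest of $\eta$ by fresh independent copies, drawn as lots. Since only the root is shared, $\xi,\eta^1,\dots,\eta^L$ are independent, and each $\eta^\ell$ is distributed as $\eta$. *Rehearsal $\ell$* is the run of $\pi^*$ with noise $(\xi,\eta^\ell)$.

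Call $\ell$ *live* as long as all real root decisions have agreed with rehearsal $\ell$. While it is live, its private vertices act as in the rehearsal. By induction, the real history of $A(\ell)$ then coincides with the rehearsed one, and the rest of the rehearsal can be computed from that history and the lots. These rules are therefore distributed. The root can also compute the *proposal* of each live leaf, meaning the next root decision in its rehearsal.

Suppose that the root chooses so that, conditionally on $(\xi,\eta^\ell)$, each leaf $\ell$ stays live to the end with probability at least $c$. Then $\mathbb EU_\ell\ge c\,\mathbb E^{\pi^*}U_\ell$ for all $\ell$, and so $\rho\le1/c$.

**The upper bound in (a).** Before its single decision, the root has the same history in all rehearsals. Given $\xi$, the proposals $J_1,\dots,J_L$ are independent with a common law $\mu$, which depends on $\xi$ only through that history.

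Consider randomized rules that select an option $J$ from the counts $N_j$ of the proposals. By symmetry, for $\mu_j>0$,

$$x_j:=\mathbb P(J=j\mid J_\ell=j)=\frac{\mathbb E(N_j\mathbb 1\{J=j\})}{L\mu_j}.$$

The attainable vectors $x$ form a compact convex set. Given a probability vector $\alpha$ on the support of $\mu$, put $w_j=\alpha_j/\mu_j$ and select the option maximizing $w_jN_j$. Then

$$\sum_j\alpha_jx_j=\frac1L\mathbb E\max_jw_jN_j\ge\frac1{\kappa(L,m)}.$$

By the minimax theorem, one rule has $x_j\ge1/\kappa(L,m)$ for all $j$ in the support. Its selection depends on $\eta^\ell$ only through $J_\ell$. Hence $\rho\le\kappa(L,m)$.

**The lower bound in (a).** Take a matching problem with $T=3$ and $m_1=m_2=1$. Let the values of $H_3$ be independent with law $\mu$, and multiply each reward by $w_{d_3(1)}$. Then $\bar u^*\ge L\sum_jw_j\mu_j$. Outside a clash there are at most $L$ valid words, and they are distinct. So

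$$\bar u^D\le\mathbb E\max_jw_jN_j+\varepsilon_q\max_jw_j.$$

Now let $q\to\infty$ and take the supremum over $\mu$ and $w$.

**The estimate of $\kappa$.** Uniform $\mu$ and constant $w$ give $\kappa\ge L/B(L,m)$. For the other direction we use the alias decomposition (Walker 1977), which writes $\mu=\frac1m\sum_{c=1}^m\nu_c$ with each probability vector $\nu_c$ supported on at most two points. To obtain it, repeatedly fill a cell of mass $1/m$ with all the remaining mass of a lightest remaining option, top it up from a heaviest one, and discard the lightest option.

Generate each multinomial trial by drawing a uniform cell $c$ and then drawing from $\nu_c$. Choose a fullest cell, breaking ties uniformly, and let $J$ be uniform on its support. By the symmetry of the cells,

$$\mathbb E(w_JN_J)\ge\frac12\sum_c\frac{B(L,m)}m\sum_jw_j\nu_c(j)=\frac{B(L,m)}2\sum_jw_j\mu_j.$$

Hence $\kappa\le2L/B(L,m)$.

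**Part (b).** Let the root have $m_t$ options in period $t$. Put $\beta_t=1/(m_t\cdots m_T)$ and $\beta_{T+1}=1$. In period $t$, let $\mu$ be the conditional law of $d_t(1)$ under $\pi^*$, given the root's own history.

The root accepts the proposals as long as they agree. At the first disagreement, between options $j$ and $k$ in period $t$, it accepts $j$ with probability

$$\tfrac12+\tfrac12\beta_{t+1}(\mu_k-\mu_j),$$

and otherwise accepts $k$. Afterwards it follows the rehearsal that remains live.

Condition on $\xi$ and on $\eta^\ell$ for one leaf $\ell$, and let $\ell'$ be the other leaf. This fixes the root history $h$ of rehearsal $\ell$. The event $E_t$ that the rehearsals agree before period $t$ now depends only on $\eta^{\ell'}$. It says that, when the branches are driven by $h$, the policy $\pi^*$ prescribes the root decisions in $h$ before $t$. Under $\pi^*$, observing $h$ up to $Y_t(1)$ amounts to the same event for $\eta$, together with an event concerning only $\xi$. By independence, the proposal of $\ell'$ given $E_t$ has law $\mu$.

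Let $p_t$ be the probability that $\ell$ stays live to the end, given $E_t$. We show by backward induction that $p_t\ge(1+\beta_t)/2$. This holds for $t=T+1$. If $\ell$ proposes $j$ in period $t$, then

$$p_t\ge\mu_j\frac{1+\beta_{t+1}}2+\sum_{k\ne j}\mu_k\frac{1+\beta_{t+1}(\mu_k-\mu_j)}2=\frac12+\frac{\beta_{t+1}}2\sum_k\mu_k^2\ge\frac{1+\beta_t}2.$$

Since $\beta_1=1/M$, we obtain $\rho\le2M/(M+1)$.

For sharpness, take a matching problem with independent uniform values of the $H_t$ and with $m_1=m_2=1$. Two distinct words have the same images in all periods with probability $1/M$. So $\bar u^D\le1+1/M+\varepsilon_q$, while $\bar u^*=2$. ∎

## Appendix C. Proof of Theorem 3

Call a policy *planned* if it follows a fixed plan and each private decision uses only the history of its own path. A planned policy is distributed. When the shared variables are constant, the histories of the $L$ paths are independent under a planned policy.

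We first compare arbitrary policies with planned ones for bounded rewards. We then reduce the problem to bounded rewards, and finally construct the lower bound.

**Lemma 1.** *Suppose that the shared variables are constant. Let $R_\ell\in[0,\tau]$ be a function of the history of $A(\ell)$, and suppose that $\mathbb E\sum_\ell R_\ell\le\nu$ under every planned policy. Then under every policy, for all $\lambda>0$,*

$$\mathbb E\sum_\ell R_\ell\le\frac{\tau\log M+(e^\lambda-1)\nu}\lambda.$$

*Proof.* We may assume $\tau>0$. Fix a plan $p$. Let $\Phi_\ell$ be the solo value for the payoff $e^{\lambda R_\ell/\tau}$ when the shared decisions are held at $p$. Let $r_\ell$ be the largest mean of $R_\ell$ in that same problem. The $r_\ell$ are attained simultaneously by a planned policy, so $\sum_\ell r_\ell\le\nu$. By convexity, the initial value of $\Phi_\ell$ is at most

$$1+(e^\lambda-1)r_\ell/\tau\le\exp\big((e^\lambda-1)r_\ell/\tau\big).$$

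Order all observations and decisions by period, with ancestors first. Under any policy following $p$, each step changes at most one $\Phi_\ell$. Hence $\prod_\ell\Phi_\ell$ is a supermartingale.

Now take any policy, and compare it with the policy obtained by overriding its shared decisions with $p$. On the event that the original policy produces the plan $p$, the two have the same history. Summing over $p$ gives

$$\mathbb E\exp\Big(\frac\lambda\tau\sum_\ell R_\ell\Big)\le M\exp\big((e^\lambda-1)\nu/\tau\big).$$

Jensen's inequality completes the proof. ∎

**Lemma 2.** *Suppose that the shared variables are constant and that $\bar u^D=1$. For each $\tau>1$ there are functions $R_\ell\in[0,\tau]$ of the histories of the paths $A(\ell)$ such that $\mathbb ER_\ell\ge\mathbb EU_\ell$ under every policy, and $\mathbb E\sum_\ell R_\ell\le\tau/(\tau-1)$ under every planned policy.*

*Proof.* Fix $\ell$. We define a process $C$ along the observations and decisions of $A(\ell)$. It starts at the initial solo value, which is at most $\bar u^D<\tau$. As long as $C<\tau$ it evolves as follows, and these steps preserve $C\ge V_\ell$ until $C$ reaches $\tau$.

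- At a decision, $C$ decreases by the same amount as $V_\ell$.
- At an observation, $C$ becomes $\min\{\tau,V'_\ell+c\}$, where $V'_\ell$ is the new solo value. The number $c\ge0$ is chosen, as a function of the preceding history, so that the conditional mean equals the old value of $C$.

Such a $c$ exists by continuity. At $c=0$ the conditional mean is at most $V_\ell\le C$, and at $c=\tau$ it equals $\tau$.

When $C$ reaches $\tau$, we say that $\ell$ raises an *alarm*, and we stop both $C$ and $V_\ell$. An alarm can occur only at a nonconstant observation, and hence only at a private vertex. Let $\sigma_\ell$ be its period, with $\sigma_\ell=\infty$ if there is none. Let $R_\ell$ and $W_\ell$ be the final values of the stopped processes $C$ and $V_\ell$. Clearly $0\le R_\ell\le\tau$.

Under every policy, the stopped difference $C-V_\ell$ is a martingale starting at $0$. Therefore $\mathbb ER_\ell=\mathbb EW_\ell\ge\mathbb EU_\ell$. At the end of period $t$ the difference is nonnegative on $\{\sigma_\ell>t\}$, so

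$$\mathbb E\big[(W_\ell-\tau)\mathbb 1\{\sigma_\ell\le t\}\big]\ge0,\qquad t=1,\dots,T.\tag{C.1}$$

Now fix a planned policy, and order alarms by period and then by leaf label. Modify the policy as follows. After the alarm of $\ell$, its private vertices use its solo rules. A shared vertex follows the plan until some leaf below it has raised an alarm in an earlier period. From then on it uses the solo rules of the first such leaf. The modified policy is distributed.

Run both policies with the same noise. All shared decisions follow the plan through the period of the first alarm. Within a period, the shared vertices on a path act before its private vertices. So the path raising the first alarm follows its solo rules from that moment on, and it earns $W_\ell$ in conditional expectation. If there is no alarm, every leaf earns $U_\ell=W_\ell$.

All probabilities and expectations below refer to the planned policy. Let $s_\ell(t)$ be the probability that no other leaf's alarm would precede an alarm of $\ell$ in period $t$. Let $s_\ell(\infty)$ be the probability that no other leaf raises an alarm. By the independence of the paths, and since the modified policy earns at most $1$,

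$$1\ge\sum_\ell\mathbb E\big[W_\ell\,s_\ell(\sigma_\ell)\big].\tag{C.2}$$

Let $z$ be the probability of no alarm at all. The function $s_\ell$ is nonnegative and nonincreasing. Hence $s_\ell(\sigma)\mathbb 1\{\sigma\le T\}$ is a nonnegative combination of the indicators $\mathbb 1\{\sigma\le t\}$. By (C.1) and (C.2),

$$1\ge\tau\sum_\ell\mathbb E\big[s_\ell(\sigma_\ell)\mathbb 1\{\sigma_\ell\le T\}\big]=\tau(1-z).$$

Thus $z\ge1-1/\tau$. Since $s_\ell\ge z$ everywhere, (C.2) gives $\sum_\ell\mathbb ER_\ell=\sum_\ell\mathbb EW_\ell\le1/z\le\tau/(\tau-1)$. ∎

**The upper bound.** Rescale the utility so that $\bar u^D=1$. The two lemmas give

$$\rho\le\frac1\lambda\Big(\tau\log M+(e^\lambda-1)\frac\tau{\tau-1}\Big).$$

Taking $\tau=1+\sqrt{(e^\lambda-1)/\log M}$ yields (2). Now take $e^\lambda-1=\log M/\log\log M$. Together with $\rho\le L$, this gives the upper bound in (3).

**The lower bound.** Take a star with $n$ leaves and independent fair bits $X_1,\dots,X_{nb}$, divided into $n$ consecutive blocks of length $b$. The $i$-th leaf owns the $i$-th block. Bit $s$ is observed by its owner in period $s$ and carried forward. In period $s+1$ every leaf guesses it, and in period $s+2$ the root announces a value for it. A leaf earns $1$ if all its guesses equal the announcements and the announcements are correct on its own block. Otherwise it earns $0$. There are $2^{nb}$ plans, and $\bar u^*=n$.

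Fix a deterministic distributed policy. When leaf $i$ guesses bit $s$, it knows its own bits with index at most $s+1$, its earlier guesses, and the announcements of the bits before $s$. If it is eventually paid, those announcements equal its earlier guesses. By induction on $s$, there is therefore a function $g^i$ of block $i$ such that the announcements equal $g^i$ whenever $i$ is paid. Its coordinate $g^i_s$ uses only bits with index at most $s+1$.

Suppose that leaves $i<j$ are both paid. Then block $i$ equals the corresponding part of $g^j$, which depends at most on the first bit of block $j$. Also, block $j$ equals the corresponding part of $g^i$, which is determined by block $i$. So at most $2$ of the $4^b$ values of the two blocks allow both leaves to be paid. The number of paid leaves is at most one plus the number of paid pairs. Hence

$$\bar u^D\le1+n^24^{-b}.$$

Fix $\delta\in(0,1)$, and put

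$$n=\min\Big\{L,\Big\lfloor(1-\delta)\frac{\log M}{\log\log M}\Big\rfloor\Big\},\qquad b=\Big\lfloor\frac{\log_2M}n\Big\rfloor.$$

Then $2^{nb}\le M$ and $2^b\ge\frac12(\log M)^{1/(1-\delta)}$. So $n2^{-b}\to0$ uniformly in $L$, and $\rho\ge(1-o(1))n$. Since $\delta$ is arbitrary, (3) follows. ∎

## Appendix D. Proof of Theorem 4

**The upper bound.** The bounds $L$ and $m$ come from Theorem 1. Write $\omega$ for the value of $Y_{t_0}(1)$ and $p_\omega$ for its probability. It is independent of everything before $t_0$. Let $Z_\ell(\omega,j)$ be the solo value just after the root chooses $j$, which is also a function of the earlier history of $A(\ell)$. Write $Z_\ell$ for its realized value. Then $\bar u^*\le\sum_\ell\mathbb E^{\pi^*}Z_\ell$.

Use the rehearsals of Appendix B, and let $Z'_\ell$ be the value of $Z_\ell$ in rehearsal $\ell$. Given $\omega$, these values are independent, and each has the law of $Z_\ell$ under $\pi^*$. Put $\tau_\omega=2\,\mathbb E(\max_\ell Z'_\ell\mid\omega)$. The root can accept the proposal with the largest $Z'_\ell$, after which the solo rules are used. Therefore

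$$\sum_\omega p_\omega\tau_\omega\le2\bar u^D.\tag{D.1}$$

By Markov's inequality, given $\omega$, all the $Z'_\ell$ are at most $\tau_\omega$ with probability at least $\frac12$. Considering the disjoint events that $\ell$ alone exceeds $\tau_\omega$, we obtain

$$\frac{\tau_\omega}2\ge\frac12\sum_\ell\mathbb E\big(Z'_\ell\mathbb 1\{Z'_\ell>\tau_\omega\}\mid\omega\big).$$

Together with (D.1), this gives

$$\bar u^*\le2\bar u^D+\sum_\ell\mathbb E^{\pi^*}\min\{Z_\ell,\tau_\omega\}.\tag{D.2}$$

Divide the values of $\omega$ into at most $\lceil K/r\rceil$ groups of size at most $r$. For each group $S$, consider an auxiliary model with the same branches before $t_0$. Its root observes nothing, and in period $t_0$ it chooses a map $\phi:S\to[m]$. The rewards are

$$R_\ell=\sum_{\omega\in S}p_\omega\min\{Z_\ell(\omega,\phi(\omega)),\tau_\omega\}\le\tau_S,\qquad\tau_S:=\sum_{\omega\in S}p_\omega\tau_\omega.$$

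This model has constant shared variables and at most $m^r$ plans. A planned policy in it gives a distributed policy in the original model, in which the root chooses $\phi(\omega)$ when $\omega\in S$ and the solo rules are used afterwards. Its auxiliary value is therefore at most $\bar u^D$.

The policy $\pi^*$ also gives a policy in the auxiliary model, where $\phi$ lists the choices that $\pi^*$ would make for each $\omega\in S$. Its value is the contribution of $S$ to the last sum in (D.2). By Lemma 1 with $\lambda=1$, this is at most $\tau_Sr\log m+(e-1)\bar u^D$. Summing over the groups and using (D.1),

$$\rho\le2+2r\log m+(e-1)\lceil K/r\rceil.$$

The choice $r=\lceil\sqrt{K/\log m}\,\rceil$ gives the stated bound.

**The lower bound.** The case $n=1$ is trivial, so let $n\ge2$. Take a matching problem with $T=3$, $m_1=m_2=1$ and $q=n^3$, using $n$ of the leaves and $n$ of the options. The other leaves and options earn nothing. The function $H_3$ will be uniform on a fixed list $H^1,\dots,H^K$ of functions $[q]^n\to[n]$.

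Choose all the values in this list independently and uniformly. For a set $\mathcal A$ of $n$ distinct words, let $F_\omega(\mathcal A)$ be the largest number of them having the same image under $H^\omega$. These $K$ variables are independent, and

$$\mathbb Ee^{F_\omega(\mathcal A)}\le n\Big(1+\frac{e-1}n\Big)^n<ne^2.$$

By Markov's inequality,

$$\mathbb P\Big(\sum_\omega F_\omega(\mathcal A)>K(\log n+2)+n^2\log q\Big)<q^{-n^2}.$$

There are at most $q^{n^2}$ sets $\mathcal A$, so some list avoids all these events. Fix such a list. Outside a clash, the valid words are distinct and lie in a set $\mathcal A$ that is determined before $\omega$ is drawn. Since $n^2\le K$ and $\varepsilon_q=\frac12$,

$$\bar u^D\le\log n+2+\frac{3n^2\log n}K+\frac12\le4\log n+3,$$

whereas $\bar u^*=n$. ∎
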